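\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemm}[prop]{Lemma}
\newtheorem{corr}[prop]{Corollary}
\newtheorem{defi}[prop]{Definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\Err}{\mathscr E}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\operatorname{HS}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\tr}{tr}

\title[Hardness of delay-preserving model order reduction]{Delay-Preserving Model Order Reduction of Multi-Output Systems: The Optimal Error Is NP-Hard to Approximate Within Any Factor}
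\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that, for every fixed delay $\tau>0$ and every $\eps\in(0,1)$, it is NP-hard to distinguish the following two cases for a stable linear delay equation with $n$ states and $\mathscr H^\infty$ norm at most one. Either it has an exact stable realization with $7n/9$ states, or every stable model of the same form and delay with at most $7n/9+n^{1-\eps}$ states has error at least $n^{-\eps}$. The systems have one delay, one input and up to $n$ outputs. Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time delay-preserving reduction method, and no error bound computable in polynomial time, stays within a finite factor of the optimal error on all such systems.
\end{abstract}

\maketitle

\section{Introduction}

This article concerns the reduction of delay equations
\begin{equation}
\label{eq:sys}
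\begin{split}
\varphi'(t)&=A\varphi(t)+N\varphi(t-\tau)+Bu(t),\qquad y(t)=C\varphi(t),\quad\text{for }t>0,\\
\varphi(t)&=0\quad\text{for }t\le0,
\end{split}
\end{equation}
with $\varphi(t)\in\R^n$ to equations of the same form, with the same delay $\tau$ and a smaller number of states. We associate with \eqref{eq:sys} the rational function and the norm
\[
G(\lambda,z)=C(\lambda-A-zN)^{-1}B,\qquad \|G\|_\infty=\sup_{\nu\in\R}\|G(i\nu,e^{-i\nu\tau})\|.
\]
The system is \emph{stable} if $\det(\lambda-A-e^{-\lambda\tau}N)\neq0$ for $\operatorname{Re}\lambda\ge0$. In this case $\|G\|_\infty$ is the norm of $u\mapsto y$ on $L^2(0,\infty)$. The best that a delay-preserving method can achieve with $r$ states is
\[
\Err_r(G):=\inf\big\{\|G-\widetilde G\|_\infty:\ \widetilde G\text{ belongs to a stable system \eqref{eq:sys} with at most $r$ states}\big\}.
\]

For $\tau=0$ this quantity is governed by the Hankel singular values $\sigma_1\ge\dots\ge\sigma_n$, which are obtained from two Lyapunov equations. One has \cite{E84,G84}
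\begin{equation}
\label{eq:classical}
\sigma_{r+1}\le\Err_r(G)\le2\sum_{j>r}\sigma_j\le 2(n-r)\,\Err_r(G),
\end{equation}
and \emph{balanced truncation} produces a model that obeys the upper bound. Thus the method finds a very accurate small model whenever one exists, and the singular values say beforehand whether this is so.

Much work has gone into finding a counterpart of this theory that retains the delay. Jarlebring, Damm and Michiels \cite{JDM13} balance solutions of delay Lyapunov equations. Becker and Richter \cite{BR20}, following \cite{GDBA19}, balance the Gramians of the bilinear system with the same matrices. They bound the output error by the trace distance between two Hankel operators, on a finite horizon in the case of \eqref{eq:sys}. Gramians defined by matrix inequalities \cite{BDG96} and small-gain arguments \cite{WMB15} lead to a priori upper bounds. More recent contributions include $\mathscr H^2$ optimality conditions \cite{MBG23} and approximate Gramians for bilinear delay systems \cite{WSY26}. Balancing the infinite-dimensional history state \cite{R26} does give the classical bound, but returns a model without delay. None of these results compares the error with $\Err_r(G)$ in the way \eqref{eq:classical} does.

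We show that, unless $\mathrm P=\mathrm{NP}$, no efficiently computable counterpart of \eqref{eq:classical} exists for \eqref{eq:sys} when the number of outputs is unrestricted. This remains so if one accepts an arbitrary factor in place of $2(n-r)$, an additive error $n^{-\eps}$, and $n^{1-\eps}$ additional states, all at the same time.

Let us compare this with other hardness results. Delay-independent stability is NP-hard when the number of delays is part of the input \cite{TO96}, whereas our systems have one delay and are evidently stable. Minimal positive realization is $\exists\R$-complete \cite{L26}, which is a statement about exact realizations. Optimal $\mathscr H^\infty$ approximation is NP-hard already without delay \cite{S27}, but there the optimal error is known up to the factor in \eqref{eq:classical}. Finally, realizing $G(\lambda,z)$ is a problem of two-dimensional system theory, where it has long been known that the usual rank criteria for minimality break down \cite{KLMK77,FM78}. Our theorem implies that the minimal order is NP-hard to compute. Its main content, however, is that the difficulty survives approximation.

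\subsection{Outline of the article}
\begin{itemize}
\item Section \ref{sec:nut} explains the dimension count behind the proof.
\item In Section \ref{sec:inv} we translate the clique problem into a question about almost invariant subspaces of two matrices.
\item In Section \ref{sec:system} we encode these matrices in a delay system and show that an invariant subspace yields an exact reduced model.
\item Section \ref{sec:robust} contains a version of the dimension count that tolerates errors.
\item The main results are proved in Section \ref{sec:proof}.
\item Section \ref{sec:ext} extends them to equations with delayed inputs and outputs.
\end{itemize}

\subsection{Main results}
Algorithms are deterministic, and their inputs and outputs are rational numbers written in binary. Recall that it is NP-complete to decide whether a graph has a clique with $k$ vertices \cite{K72}.

\begin{theo}[Gap theorem]
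\label{theo:main}
Fix $\tau>0$ and $\eps\in(0,1)$. From a graph and an integer $k$ one can compute in polynomial time a stable system \eqref{eq:sys} with rational matrices, one input, $n$ states and at most $n$ outputs, which satisfies
\begin{equation}
\label{eq:class}
\|e^{tA}\|=e^{-nt}\ \text{ for }t\ge0,\qquad\|N\|=1,\qquad\|G\|_\infty\le1,
\end{equation}
and for which the following holds with the integer $r=7n/9$.
\begin{enumerate}
\item If the graph has a $k$-clique, then $G$ is realized exactly by a system \eqref{eq:sys} with $r$ states that is stable for every delay. In particular $\Err_r(G)=0$.
\item If the graph has no $k$-clique, then $\Err_{r+n^{1-\eps}}(G)\ge2n^{-\eps}$.
\end{enumerate}
\end{theo}

By \eqref{eq:class}, these systems satisfy the standing assumption of \cite{BR20}, namely $\|e^{tA}\|\le Me^{-\omega t}$ with $M\|N\|<\sqrt{2\omega}$. Transposition gives the same theorem with one output and at most $n$ inputs.

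\begin{corr}[No quasi-optimal bounds or methods]
\label{corr:main}
Fix $\tau>0$ and $\eps\in(0,1)$, and let $K=K(G,r)$ be any finite positive function. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm solves either of the following tasks for all $r$ and all stable single-input, multi-output systems satisfying \eqref{eq:class}.
\begin{enumerate}
\item Compute a number $b$ with $\Err_{r+n^{1-\eps}}(G)\le b\le K\Err_r(G)+n^{-\eps}$.
\item Compute a stable system \eqref{eq:sys} with at most $r+n^{1-\eps}$ states such that
\[\|G-\widetilde G\|_\infty\le K\Err_r(G)+n^{-\eps}.\]
\end{enumerate}
\end{corr}

Both proofs are completed in Section \ref{sec:proof}.

\subsection*{Notation}
We write $a\lesssim b$ or $a=\mathcal O(b)$ only for inequalities with an \emph{absolute} constant. Likewise, a linear map is called \emph{bounded} if its norm is $\mathcal O(1)$. A basis is \emph{well conditioned} if its coordinate map and the inverse of that map are bounded. A rational subspace has a rational orthogonal basis with norms in $[1,2]$, which Gram--Schmidt orthogonalization and rescaling produce in polynomial time. The right inverse of minimal norm of a surjection $X$ is denoted by $X^+$.

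The orthogonal projection onto a subspace $U$ is $\Pi_U$. The failure of $U$ to be invariant under $X$ is measured in the Hilbert--Schmidt norm by
\[
\df_U(X):=\|(I-\Pi_U)X\Pi_U\|_{\HS}.
\]
This is a seminorm in $X$ that vanishes on the identity. Inserting $\Pi_U+(I-\Pi_U)$ between two factors gives
\begin{equation}
\label{eq:subadd}
\df_U(XX')\le\df_U(X)+\df_U(X')\quad\text{if }\|X\|,\|X'\|\le1.
\end{equation}
For subspaces we write $\mathcal A\subset_\theta\mathcal B$ if $\dist(a,\mathcal B)\le\theta\|a\|$ for all $a\in\mathcal A$. We shall use that
\begin{equation}
\label{eq:proj}
\mathcal A\subset_\theta\mathcal B\text{ and }\theta\le\tfrac12\quad\Longrightarrow\quad\dim\Pi_{\mathcal B}\mathcal A=\dim\mathcal A\ \text{ and }\ \Pi_{\mathcal B}\mathcal A\subset_{2\theta}\mathcal A.
\end{equation}

\section{The reduction in a nutshell}
\label{sec:nut}

This section is only a guide to the proof. For a system with one input, the components of $(s-A-zN)^{-1}B$ span a space $\cV$ of rational functions which contains the components of $G$ and satisfies $s\cV\subset\cV+z\cV+\R$. Ignoring constants, the space $\cW=\cV+z\cV+s\cV$ therefore has dimension at most $2\dim\cV$, rather than the $3\dim\cV$ that one expects in general.

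Given matrices $P,Q$ on a space $E$ and a number $d$, we construct outputs whose span $\cV_0$ violates this condition by $3d$. That is, $\cW_0=\cV_0+z\cV_0+s\cV_0$ has dimension $2\dim\cV_0+3d$. These two spaces lie in larger spaces $\cS_1$ and $\cS_2$ with $\cS_1/\cV_0\simeq E^2$ and $\cS_2/\cW_0\simeq E$. On the quotients, multiplication by $1$, $z$ and $s$ sends $(y_1,y_2)$ to $y_1$, $y_2$ and $Py_1+Qy_2$.

Suppose that we enlarge $\cV_0$ by a subspace $Y\subset E^2$ with $\dim Y\le2d$. Then $\cW_0$ grows by the span $U$ of the three images of $Y$, and the violation disappears only if $\dim U+3d\le2\dim Y$. Since $Y\subset U^2$, this forces $Y=U^2$ and $\dim U=d$. Hence $U$ is invariant under $P$ and $Q$.

An actual reduced model reproduces the outputs only approximately, and its states need not lie in $\cS_1$. Section \ref{sec:robust} deals with both points.

\section{Almost invariant subspaces}
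\label{sec:inv}

Two ideas in this section are borrowed. The passage from cliques to closed sets is the standard one for the partially ordered knapsack problem, cf.\ \cite{JN83}. The use of the conjugation action of a group on orthogonal projections comes from the construction of dimension expanders in \cite{LZ08}. Discarding trivial instances, we assume that the graph has $e$ edges with $1\le\binom k2\le e$.

\begin{prop}
\label{prop:inv}
Given the graph, $k$ and an integer $\ell\ge1$, one can construct integers $h,q,d$ and integer matrices $P_0,Q_0$ on $E=\R^q$, in time polynomial in the size of the graph and in $2^\ell$, as follows. We have $h=h_0+4\ell$, where $h_0$ is independent of $\ell$ and polynomially bounded in the size of the graph. Moreover $q\ge\max\{2^\ell,9d\}$, the matrix $P_0$ is orthogonal, $\|Q_0\|\le1$, and:
\begin{enumerate}
\item $E$ is the direct sum of coordinate subspaces $E'$ and $E''$, both invariant under $P_0$ and $Q_0$. The space $E''$ contains a coordinate subspace $E_*$ of dimension $3d$ with $P_0^TE_*\perp E_*$.
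\item If there is a $k$-clique, then some coordinate subspace $U\subset E'$ of dimension $d$ is invariant under $P_0$ and $Q_0$.
\item If there is no $k$-clique, then every subspace $U\subset\CC^q$ satisfies
\[|\dim U-d|+\df_U(P_0)^2+\df_U(Q_0)^2\gtrsim qh^{-7}.\]
\end{enumerate}
\end{prop}

\begin{proof}
Replace each vertex by a directed cycle with $e+1$ nodes. Replace each edge by one node with an arc into each of the cycles of its two endpoints. Let $V'$ be the resulting set of nodes and $d_0=k(e+1)+\binom k2$. Add an isolated directed cycle $V''$ with $9d_0$ nodes and put $V=V'\cup V''$. Call a subset of $V$ \emph{closed} if no arc leaves it. A closed set contains each cycle entirely or not at all. Division by $e+1$ shows that a closed set with $d_0$ elements consists of $k$ vertex cycles and $\binom k2$ edges between them. Such a set therefore exists if and only if there is a $k$-clique.

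Let $D=2^\ell$. On $\R^D=(\R^2)^{\otimes\ell}$ let $X_j$ and $Z_j$ act on the $j$-th factor by $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$. Write $\mathsf e_{ab}$ for matrix units. Let $M_1,\dots,M_w$ be the following contractions on $\R^V\otimes\R^D$:
\[
\mathsf e_{aa}\otimes I\ \ (a\in V),\qquad \mathsf e_{ba}\otimes I\ \ (a\to b\text{ an arc}),\qquad I\otimes X_j,\ I\otimes Z_j\ \ (j\le\ell).
\]
Put $h=2w+1$, index the coordinates of $\R^h$ by $0,\dots,h-1$, and let $\Sigma$ be the cyclic shift $a\mapsto a+1$. On $E=(\R^V\otimes\R^D)\otimes\R^h$ define
\[
P_0=I\otimes\Sigma,\qquad Q_0=I\otimes\mathsf e_{00}+\sum_{j=1}^wM_j\otimes\mathsf e_{2j,2j-1},\qquad d=d_0Dh.
\]
Then $q=|V|Dh\le Dh^2$. Let $E'$ and $E''$ correspond to $V'$ and $V''$. The coordinates of $E''$ with last index in $\{2,4,\dots,2w\}$ number $9d_0Dw\ge3d$, and any $3d$ of them span a suitable $E_*$. This proves (1). For (2), take $U=\R^S\otimes\R^D\otimes\R^h$, where $S$ is a closed set with $d_0$ elements.

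To prove (3), put $\Pi=\Pi_U$ and $\vartheta=\df_U(P_0)+\df_U(Q_0)$. Since $Q_0^2=I\otimes\mathsf e_{00}$, the matrices
\[
I\otimes\mathsf e_{ab}=P_0^aQ_0^2P_0^{h-b}\quad\text{and}\quad M_j\otimes\mathsf e_{aa}=(I\otimes\mathsf e_{a,2j})Q_0(I\otimes\mathsf e_{2j-1,a})
\]
are words of length $\mathcal O(h)$ in $P_0,Q_0$. By \eqref{eq:subadd} their defects are $\mathcal O(h\vartheta)$, and so $\df_U(M_j\otimes I)\lesssim h^2\vartheta$.

Consider the finite orthogonal group of all $g=g_1\otimes g_2\otimes g_3$, where $g_1$ is a diagonal sign matrix, $g_2$ is a product of the $X_j$ and $Z_j$, and $g_3$ is a diagonal sign matrix times a power of $\Sigma$. A single sign change is the identity minus twice one of the projections above. Hence, up to sign, $g$ is a product of $\mathcal O(h)$ orthogonal factors of defect $\mathcal O(h^2\vartheta)$, and
\[
\|g\Pi g^*-\Pi\|_{\HS}=\sqrt2\,\df_U(g)\lesssim h^3\vartheta.
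\]
The group average $\overline\Pi$ of $g\Pi g^*$ is the orthogonal projection of $\Pi$ onto the commutant of the group. The $g_2$ and the $g_3$ span full matrix algebras, so $\overline\Pi=\operatorname{diag}(\pi_a)_{a\in V}\otimes I\otimes I$ with $0\le\pi_a\le1$. Let $S=\{a:\pi_a>1/2\}$, $U'=\CC^S\otimes\CC^D\otimes\CC^h$ and $\Pi'=\Pi_{U'}$. Then
\[
\|\Pi'-\overline\Pi\|_{\HS}^2\le\tr(\overline\Pi-\overline\Pi^2)=\|\Pi-\overline\Pi\|_{\HS}^2,\quad\text{whence}\quad\|\Pi-\Pi'\|_{\HS}\lesssim h^3\vartheta.
\]
As there is no clique, either $|S|\ne d_0$ or an arc leaves $S$. In the first case we use the inequality $|\tr\Pi-\tr\Pi'|\le\|\Pi-\Pi'\|_{\HS}^2$, valid for any two orthogonal projections, and obtain $Dh\le|\dim U-d|+\mathcal O(h^6\vartheta^2)$. In the second case, the matrix $M_j$ of that arc gives
\[
\sqrt{Dh}=\df_{U'}(M_j\otimes I)\le\df_U(M_j\otimes I)+2\|\Pi-\Pi'\|_{\HS}\lesssim h^3\vartheta.
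\]
In both cases $|\dim U-d|+\vartheta^2\gtrsim Dh^{-5}\ge qh^{-7}$.
\end{proof}

\section{A delay system that encodes two matrices}
\label{sec:system}

With the data of Proposition \ref{prop:inv} we set
\[
P=P_0-5I,\qquad Q=Q_0+2I,\qquad m=3(q-d),\qquad n=9(q-d),\qquad r=7(q-d).
\]
The shifts change neither invariant subspaces nor defects. They ensure that $\|Q^{-1}\|\le1$ and that all eigenvalues of $P+zQ$ have real part at most $-1$ when $|z|\le1$. Note that $m\ge2q$ and $8q\le n\le9q$. Every object used to define the system is obtained by rational linear algebra in time polynomial in $q$.

\subsection{The space of outputs}
Let $E[z]_j$ be the space of $E$-valued polynomials of degree at most $j$, with the Euclidean norm of the coefficients. Multiplication by $\Theta:=P^T+zQ^T$ is a bounded map that commutes with multiplication by $z$. We pair $E[z]_2$ with $E^3$ coefficient by coefficient. This pairing $\langle\cdot,\cdot\rangle$ is extended bilinearly to complex vectors.

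Let $H:\R^d\to E'$ be the matrix with entries $1/(a+b)$, where $a,b\ge1$. It is bounded by Hilbert's inequality, and all its square submatrices are invertible by Cauchy's determinant formula. Let $J:\R^{3d}\to E_*$ identify coordinates. Define
\[
\cK:=\big\{Hy_0+zHy_1+z^2Hy_2+zJy:\ y=(y_0,y_1,y_2)\in\R^{3d}\big\}\subset E[z]_2,
\]
and let $\Gamma\subset E^3$ be the annihilator of $\cK$. Then $\dim\cK=3d$ and $\dim\Gamma=m$. For $\rho\in E[z]_2$, the functional $\langle\rho,\cdot\rangle$ has norm $\dist(\rho,\cK)$ on $\Gamma$.

\begin{lemm}
For $k_1,k_2,k_3\in\cK$ and $\alpha,\alpha'\in E$ we have
\begin{align}
\|k_1\|+\|k_2\|+\|k_3\|&\lesssim\|k_1+zk_2+\Theta k_3\|,\label{eq:K1}\\
\|\alpha\|+\|\alpha'\|&\lesssim\dist(\alpha+\Theta^2\alpha',\cK).\label{eq:K2}
\end{align}
\end{lemm}

\begin{proof}
The $E''$-component of $k_j$ is $zg_j$ with $g_j\in E_*$, and $\|k_j\|\lesssim\|g_j\|$. The $E''$-component of $k_1+zk_2+\Theta k_3$ is
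\[
z(g_1-5g_3+P_0^Tg_3)+z^2(g_2+Q^Tg_3).
\]
Since $P_0^Tg_3\perp E_*$ and $P_0$ is orthogonal, its norm controls first $g_3$ and then $g_1$ and $g_2$. This gives \eqref{eq:K1}.

Now let $\rho=\alpha+\Theta^2\alpha'-k_1$. As $Q^{-1}$ is bounded, the $E''$-component of the coefficient of $z^2$ shows that the $E''$-component of $\alpha'$ is $\mathcal O(\|\rho\|)$. The $E''$-component of the coefficient of $z$ then shows the same for $g_1$, and so for $k_1$. The full coefficients of $z^2$ and of $1$ now control $\alpha'$ and $\alpha$.
\end{proof}

\begin{lemm}
\label{lemm:basis}
Let $\omega_j=1+j/m$ for $1\le j\le m$. The space $\Gamma$ has a well conditioned rational basis $\gamma_1,\dots,\gamma_m$ such that
\begin{equation}
\label{eq:eigen}
\langle\Theta^2\alpha,\gamma_j\rangle=-\omega_j^2\langle\alpha,\gamma_j\rangle\quad\text{for all }\alpha\in E.
\end{equation}
\end{lemm}

\begin{proof}
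Define $\Phi:\Gamma\to E^2$ by $\langle(\alpha,\alpha'),\Phi\gamma\rangle=\langle\alpha+\Theta^2\alpha',\gamma\rangle$. This map is bounded. By \eqref{eq:K2} it is onto and $\Phi^+$ is bounded. With the standard basis $(e_j)$ of $E$, put
\[
\gamma_j=\Phi^+(e_j,-\omega_j^2e_j),\qquad\gamma_{q+j}=\Phi^+(e_j,-\omega_{q+j}^2e_j),\qquad1\le j\le q.
\]
Complete these vectors by an orthogonal basis of $\ker\Phi$ with norms in $[1,2]$. Then \eqref{eq:eigen} holds, and the basis is well conditioned because $\omega_{q+j}-\omega_j\ge1/3$.
\end{proof}

Let $\cM=\Gamma[z]\oplus s\Gamma[z]$ be the module over $\R[s,z]$ in which $s^2\gamma_j=-\omega_j^2\gamma_j$. Each element is uniquely of the form $f=\sum_jf_j(s,z)\gamma_j$ with $f_j$ of degree at most one in $s$. We use the Euclidean norm of the coefficients. The subspaces
\[
\cS_1=\Gamma\oplus z\Gamma\oplus s\Gamma,\qquad\cS_2=\cS_1\oplus z^2\Gamma\oplus sz\Gamma
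\]
have dimensions $3m$ and $5m$, and $s\cS_1\subset\cS_2=\cS_1+z\cS_1$. Define bounded maps $\Lambda:\cS_2\to E$ and $\mu:\cS_1\to E^2$ by
\begin{equation}
\label{eq:Lambda}
\langle\alpha,\Lambda(w\gamma)\rangle=\langle w(\Theta,z)\alpha,\gamma\rangle\quad\text{for }w\in\{1,z,z^2,s,sz\},\qquad\mu f=(\Lambda f,\Lambda(zf)).
\end{equation}
By \eqref{eq:eigen}, the first formula also holds for $w=s^2$. Consequently
\begin{equation}
\label{eq:PQ}
\Lambda(sf)=P\Lambda f+Q\Lambda(zf)\quad\text{for }f\in\cS_1.
\end{equation}
For $\rho=\alpha+z\alpha'\in E[z]_1$ let $\widehat\rho$ be the functional $f\mapsto\langle(\alpha,\alpha'),\mu f\rangle$ on $\cS_1$. Then
\begin{equation}
\label{eq:hat}
\widehat\rho(w\gamma)=\langle w(\Theta,z)\rho,\gamma\rangle\quad\text{and}\quad\big(w(\Theta,z)\alpha\big)^{\wedge}(f)=\langle\alpha,\Lambda(wf)\rangle\quad\text{for }w\in\{1,z,s\}.
\end{equation}
We put $\cV_0:=\ker\mu$ and $\cW_0:=\ker\Lambda$.

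\begin{lemm}
\label{lemm:onto}
The maps $\mu$, $\Lambda$ and
\begin{equation}
\label{eq:mult}
\cV_0^3\to\cW_0,\qquad(f,f',f'')\mapsto f+zf'+sf'',
\end{equation}
are onto and have bounded right inverses. In particular,
\begin{equation}
\label{eq:dims}
\dim\cV_0=3m-2q=r-2d,\qquad\dim\cW_0=5m-q=2\dim\cV_0+3d.
\end{equation}
\end{lemm}

\begin{proof}
Let $\rho\in E[z]_1$. By \eqref{eq:hat}, the polynomials $\rho$ and $z\rho$ lie within $\mathcal O(\|\widehat\rho\|)$ of some $k_1,k_2\in\cK$. Then $\|k_2-zk_1\|\lesssim\|\widehat\rho\|$, and \eqref{eq:K1} gives $\|\rho\|\lesssim\|\widehat\rho\|$. So the transpose of $\mu$ is bounded below. This proves the claim for $\mu$, and hence for $\Lambda$.

The map \eqref{eq:mult} takes values in $\cW_0$ by \eqref{eq:PQ}. Let $\psi$ be a functional on $\cS_2$ whose composition with \eqref{eq:mult} has norm $\vartheta$. It suffices to show that $\psi$ has norm $\mathcal O(\vartheta)$ on $\cW_0$. For $w\in\{1,z,s\}$, the functional $f\mapsto\psi(wf)$ on $\cS_1$ has norm at most $\vartheta$ on $\ker\mu$. It therefore lies within $\vartheta$ of $\widehat{\rho_w}$ for some $\rho_w\in E[z]_1$. Evaluating $\psi$ on $z\gamma$, $s\gamma$ and $sz\gamma$ in two ways each, we find $k_1,k_2,k_3\in\cK$ with
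\[
z\rho_1-\rho_z=k_1+\mathcal O(\vartheta),\qquad\Theta\rho_1-\rho_s=k_2+\mathcal O(\vartheta),\qquad\Theta\rho_z-z\rho_s=k_3+\mathcal O(\vartheta).
\]
It follows that $\Theta k_1-zk_2+k_3=\mathcal O(\vartheta)$, so each $k_j$ is $\mathcal O(\vartheta)$ by \eqref{eq:K1}. The coefficient of $z^2$ in the first relation now shows that $\rho_1=\alpha+\mathcal O(\vartheta)$ with a constant $\alpha\in E$. Then also $\rho_z=z\alpha+\mathcal O(\vartheta)$. By \eqref{eq:hat}, the functional $\psi-\langle\alpha,\Lambda\,\cdot\rangle$ has norm $\mathcal O(\vartheta)$ on $\cS_1$ and on $z\cS_1$, hence on $\cS_2$. On $\cW_0$ it coincides with $\psi$.
\end{proof}

\subsection{The full system}
To $f\in\cM$ we assign the rational function
\[
[f](s,z):=\sum_{j=1}^m\frac{f_j(s,z)}{s^2+\omega_j^2}.
\]
Then $[zf]=z[f]$, and $s[f]-[sf]$ is constant for $f\in\cS_1$.

\begin{defi}
\label{defi:G}
Let $(f^{(a)})_a$ be a rational orthogonal basis of $\cV_0$ with norms in $[1,2]$. With a small absolute rational constant $c_0>0$, we let $G$ be the column with components
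\[
G_a(\lambda,z)=c_0n^{-3}\,[f^{(a)}]\big(n^{-4}(\lambda+n),z\big).
\]
\end{defi}

Suppose that $\cV_0\subset\cV\subset\cS_1$ and $s\cV\subset\cV+z\cV$. Arrange a basis of $\cV$ in a column $v$ and write $sv=(A_0+zN_0)v$. Then $s[v]=(A_0+zN_0)[v]+B_0$ with a constant column $B_0$. Hence $G$ has a realization with $\dim\cV$ states and
\begin{equation}
\label{eq:real}
A=n^4A_0-nI,\qquad N=n^4N_0,\qquad B=n^4B_0.
\end{equation}

The \emph{full system} is the one obtained from $\cV=\cS_1$, with the basis $\omega_j\gamma_j$, $s\gamma_j$, $n^{-4}z\gamma_j$ and the relations
\[
s(\omega_j\gamma_j)=\omega_j(s\gamma_j),\qquad s(s\gamma_j)=-\omega_j(\omega_j\gamma_j),\qquad s(n^{-4}z\gamma_j)=n^{-4}z(s\gamma_j).
\]
It has $3m=n$ states, $A+nI$ is skew-symmetric, and $\|N\|=1<n$. So it is stable for every delay and satisfies the first two conditions of \eqref{eq:class}.

For $p=\pm i\omega_j$ we write $f(p,z):=f_j(p,z)$, and we let $R_p(z)$ be the column $(f^{(a)}(p,z))_a$.

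\begin{lemm}
\label{lemm:sample}
If $c_0$ is small enough, then $\|G\|_\infty\le1$. Moreover, if $|\zeta|=1$, $1\le T\le n$, and $\nu\in\R$ satisfies $|i\nu-n^4p|\le T$ for one of the points $p=\pm i\omega_j$, then
\[
\big\|2pc_0^{-1}G(i\nu,\zeta)-R_p(\zeta)\big\|\lesssim T/n.
\]
\end{lemm}

\begin{proof}
Partial fractions give
\[
G(i\nu,\zeta)=c_0\sum_p\frac{R_p(\zeta)}{2p}\cdot\frac n{n+i\nu-n^4p}.
\]
Evaluation at $(p,\zeta)$ is a bounded functional on $\cS_2$, so $\|R_p(\zeta)\|\lesssim1$ by Bessel's inequality. The $2m$ points $n^4p$ lie on the imaginary axis at mutual distance at least $3n^3$. Hence the last factor has modulus at most $1$ for the nearest point and is $\mathcal O(n^{-2})$ for each of the others. If $|i\nu-n^4p|\le T$, it equals $1+\mathcal O(T/n)$.
\end{proof}

\subsection{Exact reduction}

\begin{prop}
\label{prop:yes}
If there is a $k$-clique, then $G$ has a realization with $r$ states that is stable for every delay.
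\end{prop}

\begin{proof}
Let $U\subset E'$ be as in Proposition \ref{prop:inv}(2). The rows of $H$ indexed by the coordinates of $U$ form an invertible matrix, so $\cK\cap U^\perp[z]_2=0$. By counting dimensions, these two spaces are complementary in $E[z]_2$. Passing to annihilators gives $\Gamma\cap U^3=0$.

Put $\cV=\mu^{-1}(U^2)$, which has dimension $r$ by \eqref{eq:dims}. Suppose that $f$ and $zf$ both lie in $\cV\subset\cS_1$. Then $f\in\Gamma$, and its three components $\Lambda f,\Lambda(zf),\Lambda(z^2f)$ lie in $U$. So $f=0$, and the sum $\cV+z\cV$ is direct. It lies in $\Lambda^{-1}(U)$, which has dimension $5m-q+d=2r$. Together with \eqref{eq:PQ} and the invariance of $U$, this yields
\[
s\cV\subset\Lambda^{-1}(U)=\cV\oplus z\cV.
\]
Thus \eqref{eq:real} is a realization with $r$ states.

For stability it suffices to show that $(s_0-A_0-z_0N_0)\xi=0$ with $\operatorname{Re}s_0>0$ and $|z_0|\le1$ implies $\xi=0$. We complexify all spaces. Choose a functional $\psi$ on $\cS_2$ with $\psi(v)=\xi$ and $\psi(zv)=z_0\xi$, where $v$ is the basis column of $\cV$. Then $\psi(sv)=s_0\xi$. The functionals $f\mapsto\psi((s-s_0)f)$ and $f\mapsto\psi((z-z_0)f)$ on $\cS_1$ vanish on $\cV$. They are therefore equal to $\widehat\rho$ and $\widehat{\rho'}$ for some $\rho,\rho'\in U^\perp[z]_1$. Evaluating $\psi$ on $(s-s_0)(z-z_0)\gamma$ in two ways, and using that $P^T$ and $Q^T$ preserve $U^\perp$, we get
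\[
(z-z_0)\rho-(\Theta-s_0)\rho'\in\cK\cap U^\perp[z]_2=0.
\]
Since $s_0$ is not an eigenvalue of $P+z_0Q$, it follows that $\rho'(z_0)=0$. So $\rho'=(z-z_0)\alpha$ and $\rho=(\Theta-s_0)\alpha$ with $\alpha\in U^\perp$. By \eqref{eq:hat}, the functional $\psi'=\psi-\langle\alpha,\Lambda\,\cdot\rangle$ satisfies $\psi'(sf)=s_0\psi'(f)$ and $\psi'(zf)=z_0\psi'(f)$ for all $f\in\cS_1$. In particular $(s_0^2+\omega_j^2)\psi'(\gamma_j)=0$. Hence $\psi'$ vanishes on $\Gamma$, and then on $\cS_1$. As $\psi=\psi'$ on $\cV$, we conclude that $\xi=0$.
\end{proof}

\section{A dimension count that tolerates errors}
\label{sec:robust}

Let $\Omega=\{\pm i\omega_j:j\le m\}\times\{\zeta:\zeta^5=1\}$, and let $\cH$ be the complex space $\ell^2(\Omega)$. On $\cH$ we let $s$ and $z$ act as multiplication by the two coordinates, so that $\|s\|\le2$ and $z$ is unitary. We complexify the spaces of Section \ref{sec:system} and identify $f\in\cS_2$ with the function $(p,\zeta)\mapsto f(p,\zeta)$. This is compatible with multiplication by $s$ and $z$. If $f_j=a_j(z)+sb_j(z)$, then
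\begin{equation}
\label{eq:norm}
\|f\|_{\cH}^2=2\sum_j\sum_{\zeta^5=1}\big(|a_j(\zeta)|^2+\omega_j^2|b_j(\zeta)|^2\big),
\end{equation}
which is comparable to the squared coefficient norm. From now on we use the norm of $\cH$. All bounds obtained so far remain valid.

\begin{lemm}
\label{lemm:three}
Let $l_1=1$, $l_2=z$ and $l_3=z-2$. For $g_1,g_2,g_3\in\cS_2$,
\[
\max_a\dist(g_a/l_a,\cS_1)\lesssim\|g_1/l_1+g_2/l_2+g_3/l_3\|.
\]
\end{lemm}

\begin{proof}
Every element of $\cH$ is described by functions $a_j,b_j$ on the fifth roots of unity, and its norm is given by \eqref{eq:norm}. It belongs to $\cS_\iota$, $\iota\in\{1,2\}$, exactly when the $a_j$ are polynomials of degree at most $\iota$ and the $b_j$ are polynomials of degree at most $\iota-1$. It is therefore enough to treat scalar polynomials $g_a(z)$ of degree at most $\iota\in\{1,2\}$, with $\cS_1$ replaced by the polynomials of degree at most $\iota-1$.

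In this fixed dimension it suffices to show that the left side vanishes whenever the right side does. If $\sum_ag_a/l_a$ vanishes at the five roots of unity, then it vanishes identically, since its numerator has degree at most four. Its poles at $0$ and $2$ must then be removable. So $g_2/l_2$ and $g_3/l_3$ are polynomials of degree at most $\iota-1$, and so is $g_1$.
\end{proof}

\begin{prop}
\label{prop:robust}
There are absolute constants $\delta_0>0$ and $\kappa\in\mathbb N$, $\kappa\ge1$, with the following property. Let $0<\delta\le\delta_0$ and $\eta=\delta^\kappa$. Suppose that subspaces $\cV,\cW\subset\cH$ satisfy
\begin{gather*}
\dim\cV\le r+\delta n,\qquad\dim\cW\le2\dim\cV+\delta n,\qquad\cW_0\subset_\eta\cW,\\
\cV+z\cV\subset\cW,\qquad\dist(sv,\cW)\le\eta\|v\|\ \text{ for }v\in\cV.
\end{gather*}
Then there is a subspace $U\subset\CC^q$ with $|\dim U-d|+\df_U(P)^2+\df_U(Q)^2\lesssim\delta n$.
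\end{prop}

\begin{proof}
Put $x=\delta n$, $F=\dim\cV-\dim\cV_0$ and $F'=\dim\cW-\dim\cW_0$. By \eqref{eq:dims},
\begin{equation}
\label{eq:FF}
F\le2d+x,\qquad F'\le2F-3d+x\le\tfrac12F+\tfrac52x.
\end{equation}
Let $L=(I-\Pi_\cW)\Lambda^+$. For $g\in\cS_2$, the vector $g-\Lambda^+\Lambda g$ is the orthogonal projection of $g$ onto $\cW_0$. Therefore
\begin{equation}
\label{eq:L}
\big|\,\|L\Lambda g\|-\dist(g,\cW)\big|\le\eta\|g\|.
\end{equation}
For $\theta>0$, let $U_\theta\subset\CC^q$ be the spectral subspace of $L^*L$ for $[0,\theta^2]$. Thus
\begin{equation}
\label{eq:Utheta}
\|Ly\|\le\theta\|y\|\ \text{ for }y\in U_\theta,\qquad\dist(y,U_\theta)\le\theta^{-1}\|Ly\|\ \text{ for }y\in\CC^q.
\end{equation}
Similarly, the singular value decomposition of $(I-\Pi_{\cS_1})|_\cV$ gives a splitting $\cV=\cV^{\rm in}_\theta\oplus\cV^{\rm out}_\theta$. Here $\cV^{\rm in}_\theta\subset_\theta\cS_1$, while $\dist(v,\cS_1)>\theta\|v\|$ for all nonzero $v\in\cV^{\rm out}_\theta$. The function $j(\theta):=\dim\cV^{\rm out}_\theta$ is nonincreasing. In Steps 1 and 2 we assume $\eta\le\theta\le c$, where $c$ is a small absolute constant, and $C_1\ge2$ denotes a large absolute constant.

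\smallskip\noindent\emph{Step 1: states close to $\cS_1$.}
Project $\cV^{\rm in}_\theta$ onto $\cS_1$ and intersect the result with $\cV_0^\perp$. By \eqref{eq:proj} we obtain a subspace $\mathcal A\subset_{2\theta}\cV$ of dimension at least $F-j(\theta)$. For $f\in\mathcal A$, the three vectors $f$, $zf$ and $sf$ lie within $\mathcal O(\theta\|f\|)$ of $\cW$. By Lemma \ref{lemm:onto} we also have $\|f\|\lesssim\|\mu f\|$. Using \eqref{eq:PQ} and \eqref{eq:L}, we see that $Y_\theta:=\mu\mathcal A$ satisfies
\begin{equation}
\label{eq:Y}
\begin{gathered}
\dim Y_\theta\ge F-j(\theta),\\
\|Ly_1\|+\|Ly_2\|+\|L(Py_1+Qy_2)\|\lesssim\theta\|y\|\quad\text{for }y=(y_1,y_2)\in Y_\theta.
\end{gathered}
\end{equation}
By \eqref{eq:Utheta} this implies $Y_\theta\subset_{1/2}(U_{C_1\theta})^2$, and so
\begin{equation}
\label{eq:in}
F-j(\theta)\le2\dim U_{C_1\theta}.
\end{equation}

\smallskip\noindent\emph{Step 2: states far from $\cS_1$.}
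By \eqref{eq:L} and \eqref{eq:Utheta} we have $\Lambda^{-1}(U_\theta)\subset_{\mathcal O(\theta)}\cW$. By \eqref{eq:proj}, the projection $\cW'$ of this space onto $\cW$ satisfies $\cW'\subset_{\mathcal O(\theta)}\cS_2$ and has codimension $F'-\dim U_\theta$ in $\cW$. In particular,
\begin{equation}
\label{eq:upper}
\dim U_\theta\le F'.
\end{equation}
Since $l_a\cV\subset\cW$, each of the three spaces
\[\mathcal B_a=\{v\in\cV^{\rm out}_{C_1\theta}:l_av\in\cW'\},\qquad a=1,2,3,\]
has codimension at most $F'-\dim U_\theta$ in $\cV^{\rm out}_{C_1\theta}$.

We claim that their sum is direct. Otherwise there are $v_a\in\mathcal B_a$ with $v_1+v_2+v_3=0$ and $\max_a\|v_a\|=1$. As $1\le|l_a|\le3$ on $\Omega$, we can write $v_a=g_a/l_a+\mathcal O(\theta)$ with $g_a\in\cS_2$. Then $\sum_ag_a/l_a=\mathcal O(\theta)$, and Lemma \ref{lemm:three} gives $\dist(v_a,\cS_1)\lesssim\theta$ for all $a$. The implied constant does not depend on $C_1$. For large $C_1$ this contradicts the definition of $\cV^{\rm out}_{C_1\theta}$. The claim follows, and comparing dimensions gives
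\begin{equation}
\label{eq:out}
2j(C_1\theta)\le3(F'-\dim U_\theta).
\end{equation}

\smallskip\noindent\emph{Step 3: iteration over scales.}
For $\eta\le\theta\le c/C_1$ we combine \eqref{eq:out} at scale $C_1\theta$ with \eqref{eq:in} and \eqref{eq:FF}:
\[
j(C_1^2\theta)\le\tfrac32\Big(\tfrac12F+\tfrac52x-\tfrac12\big(F-j(\theta)\big)\Big)=\tfrac34j(\theta)+\tfrac{15}4x.
\]
Let $b=\lceil\log(1/\delta)/\log(4/3)\rceil$. We choose $\delta_0$ small and $\kappa$ so large that $C_1^{2b}\delta^\kappa\le\delta$ for all $\delta\le\delta_0$. Starting from $j(\eta)\le\dim\cV\le n$ and iterating $b$ times, we obtain
\[
j(\delta)\le(3/4)^bn+15x\le16x.
\]

\smallskip\noindent\emph{Step 4: the subspace.}
Put $U=U_{\sqrt\delta}$. By \eqref{eq:Y} and \eqref{eq:Utheta}, for $y\in Y_\delta$ the vectors $y_1$, $y_2$ and $Py_1+Qy_2$ lie within $\mathcal O(\sqrt\delta\|y\|)$ of $U$. Let $Y$ be the projection of $Y_\delta$ onto $U^2$. Then $\dim Y\ge F-16x$, and the bounded map
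\[
\Xi:U^2\to\CC^q,\qquad\Xi(y_1,y_2)=(I-\Pi_U)(Py_1+Qy_2),
\]
has norm $\mathcal O(\sqrt\delta)$ on $Y$. From \eqref{eq:upper} and \eqref{eq:FF} we get
\[
\tfrac12F-8x\le\dim U\le2F-3d+x,\qquad F\le2d+x.
\]
These inequalities imply $F\ge2d-6x$ and $d-11x\le\dim U\le d+3x$. Thus $Y$ has codimension at most $28x$ in $U^2$, and
\[
\df_U(P)^2+\df_U(Q)^2=\|\Xi\|_{\HS}^2\lesssim\delta\dim Y+x\lesssim\delta n.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{theo:main}}
\label{sec:proof}

Fix an integer $T\ge\pi/\tau$. With a small absolute rational constant $c_1>0$, put
\[
\delta=c_1h^{-7},\qquad\beta=\delta^{\kappa+1}.
\]
The lower bound uses a reduced model at only finitely many points.

\begin{defi}
A system $(\widetilde A,\widetilde N,\widetilde B,\widetilde C)$ \emph{passes the test} if it has at most $r+\beta n$ states and for every $(p,\zeta)\in\Omega$ there is a real number $\nu=\nu(p,\zeta)$ with
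\begin{equation}
\label{eq:test}
|i\nu-n^4p|\le T,\qquad\det(i\nu-\widetilde A-\zeta\widetilde N)\ne0,\qquad\|G(i\nu,\zeta)-\widetilde G(i\nu,\zeta)\|\le\beta.
\end{equation}
\end{defi}

On an interval of length $2T$, the function $e^{-i\nu\tau}$ takes every value on the unit circle. Hence every stable system with at most $r+\beta n$ states and $\|G-\widetilde G\|_\infty\le\beta$ passes the test.

\begin{prop}
\label{prop:no}
Let $c_1$ be small enough and $n\ge T/\beta$. If some system passes the test, then there is a $k$-clique.
\end{prop}

\begin{proof}
Let $\cV\subset\cH$ be spanned by the components of the function
\[
X(p,\zeta)=2pc_0^{-1}\big(i\nu(p,\zeta)-\widetilde A-\zeta\widetilde N\big)^{-1}\widetilde B.
\]
Then $\dim\cV\le r+\delta n$. Let $\cW_1$ be spanned by $\cV$, $z\cV$ and the function $(p,\zeta)\mapsto p$. Since
\[i\nu X=\widetilde AX+\zeta\widetilde NX+2pc_0^{-1}\widetilde B,\]
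multiplication by $n^{-4}i\nu$ maps $\cV$ into $\cW_1$. This multiplier differs from $s$ by at most $Tn^{-4}\le\beta$. Therefore
\begin{equation}
\label{eq:sV}
\dist(sv,\cW_1)\le\beta\|v\|\quad\text{for }v\in\cV.
\end{equation}
By Lemma \ref{lemm:sample} and \eqref{eq:test},
\begin{equation}
\label{eq:sum}
\sum_a\dist(f^{(a)},\cV)^2\le\sum_{(p,\zeta)\in\Omega}\|R_p(\zeta)-\widetilde CX(p,\zeta)\|^2\lesssim n\beta^2.
\end{equation}
As the basis $(f^{(a)})$ is well conditioned, $\|(I-\Pi_\cV)|_{\cV_0}\|_{\HS}^2\lesssim n\beta^2$. Now split $f\in\cV_0$ as $\Pi_\cV f+(I-\Pi_\cV)f$ and use \eqref{eq:sV}. This gives the same Hilbert--Schmidt bound for $f\mapsto(I-\Pi_{\cW_1})wf$ on $\cV_0$, for each $w\in\{1,z,s\}$. Composing with the bounded right inverse of \eqref{eq:mult}, we arrive at
\begin{equation}
\label{eq:HS}
\|(I-\Pi_{\cW_1})|_{\cW_0}\|_{\HS}^2\lesssim n\beta^2.
\end{equation}

The operator in \eqref{eq:HS} has $\mathcal O(\delta^2n)$ singular values above $\eta=\delta^\kappa$. Let $\cW$ be spanned by $\cW_1$ and the corresponding right singular vectors. Then $\cW_0\subset_\eta\cW$. Since $\delta^2n\ge\beta n\ge1$, we also have, for small $c_1$,
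\[
\dim\cW\le2\dim\cV+1+\mathcal O(\delta^2n)\le2\dim\cV+\delta n.
\]
Proposition \ref{prop:robust} yields a subspace $U$ with
\[
|\dim U-d|+\df_U(P_0)^2+\df_U(Q_0)^2\lesssim\delta n\le9c_1qh^{-7}.
\]
For small $c_1$, Proposition \ref{prop:inv}(3) shows that this is impossible without a $k$-clique.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
Decreasing $\eps$ strengthens the claim, so we may take $\eps$ rational. Choose the least $\ell\ge1$ with $2^{\eps\ell}\ge2T/\beta$. As $1/\beta$ is a fixed polynomial in $h=h_0+4\ell$, the number $2^\ell$ is polynomially bounded in the size of the graph. Hence the full system of Section \ref{sec:system} is computed in polynomial time. It has one input and $\dim\cV_0\le n$ outputs. It satisfies \eqref{eq:class} by construction and by Lemma \ref{lemm:sample}. Since $n\ge2^\ell$, we have
\begin{equation}
\label{eq:beta}
n\ge T/\beta\quad\text{and}\quad\beta\ge2n^{-\eps}.
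\end{equation}
Assertion (1) is Proposition \ref{prop:yes}. If there is no clique, then no system passes the test, by Proposition \ref{prop:no}. Thus $\Err_{r+\beta n}(G)\ge\beta$, and (2) follows from \eqref{eq:beta}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corr:main}]
Apply the algorithm to the system just constructed, with $r=7n/9$. In task (1), a clique gives $b\le n^{-\eps}<\beta$, while the absence of a clique gives $b\ge\beta$. Comparing $b$ with $\beta$ therefore decides the clique problem.

In task (2), a clique forces $\|G-\widetilde G\|_\infty\le n^{-\eps}$, so the computed model passes the test. Without a clique it cannot pass. It remains to observe that the test can be carried out in polynomial time. For each of the $10m$ points of $\Omega$, Cramer's rule turns \eqref{eq:test} into an existential sentence in the three real variables $\nu,\operatorname{Re}\zeta,\operatorname{Im}\zeta$. Its polynomials have polynomial degree and bit length, and they are computable in polynomial time by interpolation. Sentences of this kind in a fixed number of variables can be decided in polynomial time \cite{R92}.
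\end{proof}

\section{Delayed inputs and outputs}
\label{sec:ext}

The difficulty persists in the larger class of equations
\begin{equation}
\label{eq:sys2}
\begin{split}
\varphi'(t)&=A\varphi(t)+N\varphi(t-\tau)+Bu(t)+B_1u(t-\tau),\\
y(t)&=C\varphi(t)+C_1\varphi(t-\tau),
\end{split}
\end{equation}
for which $G(\lambda,z)=(C+zC_1)(\lambda-A-zN)^{-1}(B+zB_1)$.

\begin{prop}
Theorem \ref{theo:main}, with at most $2n$ outputs, and Corollary \ref{corr:main} remain true if both the full and the reduced systems are taken from the class \eqref{eq:sys2}.
\end{prop}

\begin{proof}
In Definition \ref{defi:G}, use a basis of $\cW_0$ instead of a basis of $\cV_0$. It has at most $5m\le2n$ elements. For $\cV=\cS_1$ and for the space $\cV$ of Proposition \ref{prop:yes} we have $\cW_0\subset\cV+z\cV$. So the same state equations realize the new $G$, with a delayed output. Lemma \ref{lemm:sample} is unchanged.

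In the proof of Proposition \ref{prop:no}, replace $\widetilde B$ by $\widetilde B+\zeta\widetilde B_1$ and add the function $p\zeta$ to $\cW_1$, at the cost of one dimension. The components of $(\widetilde C+\zeta\widetilde C_1)X$ lie in $\cW_1$. Hence \eqref{eq:sum} holds with $\cW_1$ in place of $\cV$, which gives \eqref{eq:HS} directly. The remaining arguments are the same.
\end{proof}

\begin{rem}
The construction needs a number of outputs, or after transposition of inputs, that is proportional to $n$. It also fixes the delay of the reduced model. We do not know whether the gap theorem holds when the numbers of inputs and outputs are both bounded, or when the reduced model may use $(1+c)r$ states for a fixed $c>0$.
\end{rem}

\end{document}
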